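# When the Model Is the Message: Optimal Regret Exponents for Locally Private Distributed Online Learning under Growing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In locally private distributed online learning, a learner often reveals only its current model, masked by Laplace noise. The noise scale grows like $t^{\varsigma^i}$, with $\varsigma^i<1/2$ chosen by Learner $i$. We ask how accurate each learner can be under the best update rule, and how much one learner's noise costs the others. For convex Lipschitz losses, expected instantaneous regrets $t^{-\beta_i}$ are simultaneously attainable, up to logarithms, if
$$\beta_j\le 1-2\varsigma^j\quad\text{and}\quad 2\beta_i+\beta_j\le 3-4\varsigma^j\quad\text{for all }i,j.$$
These conditions are also necessary whenever the largest exponent is at most twice the second largest. The best common exponent is therefore $1-2\max_i\varsigma^i$, six times the limit of the previous guarantee. For exponents up to $3/4$, the same noise provides pure local differential privacy over an infinite horizon. If the regret bound must hold almost surely, the best common exponent is exactly halved.

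## I. Introduction

Organizations that receive data continually can train a common model by exchanging their local models. Since a model can disclose the records behind it, each organization perturbs what it sends. Chen and Wang [1] showed that the perturbation may even grow with time. In their algorithm, Learner $i$ broadcasts its model plus Laplace noise of scale proportional to $t^{\varsigma^i}$. The cumulative privacy budget stays finite, and every learner still tracks the minimizer of the empirical risk accumulated so far.

The guaranteed convergence is slow. With a common $\varsigma$, the stepsize conditions in [1] allow error $t^{-\beta}$ only for $\beta<(1-2\varsigma)/3$ in the strongly convex case and $\beta<(1-2\varsigma)/6$ in the general convex case. With unequal $\varsigma^i$, the noisiest learner limits everyone's guarantee.

We keep the messages, noise and metrics of [1], and ask *which regret rates are possible when the update rule is arbitrary*. The model then has two jobs. It is scored, and it is also the only means of communication. A learner conveys information only by departing from what the others expect, and departures cost regret.

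### A. Related Literature

The algorithm in [1] builds on the decaying coupling of Wang and Nedić [2]. Later work obtains infinite-horizon privacy with gradient tracking [3], [5] or dynamic quantization [4]. State sharing under noise of bounded variance is studied in [6], [7]. These papers analyze particular algorithms. We know of no published result that determines the best rates over all update rules under growing noise, or how different learners' rates constrain one another.

Several of our ingredients have precedents. Signaling through actions goes back to Witsenhausen [9] and is used in multiplayer bandits [10]. Tsitsiklis and Luo [11] used cutting planes to minimize a sum of convex functions with few bits. Periodic recomputation for private empirical risk minimization appears in [8]. Our lower bounds use the idea of capacity per unit cost [12]. Our privacy argument works with realized privacy loss, as ex-post privacy does [13].

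### B. Contributions

- We determine the achievable regret exponents for general convex losses, except when one exponent exceeds twice every other. The algorithm needs neither smoothness nor strong convexity. Its main idea is that a minimizer can wander far only along a flat valley, and the same valley is a cheap place to signal.
- We quantify the cost of personalized noise. Each learner can pay quadratically for its own noise scale and only linearly for the largest one. The linear cost is unavoidable if the noisiest learner keeps its own rate, and it disappears under strong convexity.
- We obtain a finite pure privacy budget from the prescribed noise alone, using a stopping rule that depends only on transmitted messages.
- We show that the optimal common almost-sure exponent is half the optimal common exponent in expectation.

Sec. II states the problem and Sec. III gives the algorithm. Sec. IV presents the upper and lower bounds. Sec. V treats almost-sure rates, Sec. VI proves privacy, and Sec. VII concludes.

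**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $[\theta]_q$ for the $q$-th coordinate, $e_q$ for the $q$-th unit vector, and $[m]=\{1,\dots,m\}$. The distribution $\mathrm{Lap}(\varrho)$ has density $e^{-|x|/\varrho}/(2\varrho)$. Constants in $\mathcal O(\cdot)$ may depend on $n$, $m$, $\Theta$, the noise schedules and the algorithm's parameters, but not on the losses or data distributions. A quantity is *negligible* if it is $\mathcal O(T^{-p})$ for every $p$.

## II. Problem Statement

### A. Distributed online learning

There are $m\ge2$ learners on a known connected undirected graph. At time $t=1,2,\dots$, Learner $i$ receives $\xi^i_t\sim\mathcal P_i$, and all samples are independent. Set
$$f^i_t(\theta)=\frac1t\sum_{k=1}^t l(\theta,\xi^i_k),\qquad F_t=\frac1m\sum_{i=1}^m f^i_t,\qquad F=\mathbb E[F_t].$$
Let $\theta_t^*$ and $\theta^*$ minimize $F_t$ and $F$ over $\Theta$. The instantaneous regret is $R_t(\theta)=F_t(\theta)-F_t(\theta^*_t)$.

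**Assumption 1.** The set $\Theta\subset\mathbb R^n$ is convex and compact, has diameter at most $1$, and contains a ball of radius $b>0$ about $0$. Each $l(\cdot,\xi)$ is convex on $\Theta$ and has a measurable selection of subgradients of norm at most $1$.

The constants $1$ are normalizations, and they give $0\le R_t\le1$. Subtracting $l(0,\xi)$ does not change regret, so we may assume $|l|\le1$. Compared with [1], we drop smoothness but require each loss, and not only its mean, to be convex.

**Assumption 2.** At time $t$, Learner $i$ holds a model $\theta^i_t\in\Theta$ and sends the single message
$$y^i_t=\theta^i_t+\zeta^i_t$$
to all its neighbors. All noise coordinates are independent. Those of $\zeta_t^i$ follow $\mathrm{Lap}(\varrho^i_t)$, where $\varrho^i_t=\sigma^it^{\varsigma^i}$ with known $\sigma^i>0$ and $\varsigma^i\in(0,\frac12)$.

An *update rule* determines $\theta^i_t$ from Learner $i$'s data up to time $t$, its earlier sent and received messages, and a public random seed. The algorithm of [1] is such a rule.

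**Definition 1.** A vector $\beta\in(0,\infty)^m$ is *achievable* if some update rule and some constant $p$ give $\mathbb E[R_t(\theta^i_t)]=\mathcal O(t^{-\beta_i}\ln^pt)$ for every $i$, uniformly over the problems satisfying Assumption 1.

Write $\bar\varsigma=\max_i\varsigma^i$ and $\bar\beta=\max_i\beta_i$, and define
$$\mathcal B=\big\{\beta\in(0,\infty)^m:\ \beta_j\le1-2\varsigma^j,\ \ 2\beta_i+\beta_j\le3-4\varsigma^j\ \text{ for all }i,j\big\}.\tag{1}$$
For $i=j$, the second inequality follows from the first.

### B. Local differential privacy

We use the event-level notion of [1]. Two data streams of a learner are *adjacent* if they differ in one record.

**Definition 2.** An update rule is $\epsilon$-*locally differentially private* ($\epsilon$-LDP) if the following holds for every learner, seed and fixed sequence of received messages. Replacing the learner's stream by an adjacent one changes the probability of any event concerning its entire sequence of sent messages by a factor of at most $e^\epsilon$.

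## III. Locally Private Learning by Signaling through the Model

### A. Algorithm design

Fix $\beta\in\mathcal B$ and a constant $A\ge1$, which will control the privacy budget. The algorithm has one *epoch* for each $T=2^\nu\ge T_0$. Epoch $T$ is active during $[T,8T)$ and *owns* the times $t\equiv\nu\pmod 3$ in that interval. No time is owned twice. The epoch uses
$$\Lambda=\ln^2T,\quad \bar\varrho^j=\varrho^j_{8T},\quad \kappa=\frac{\Lambda}{\sqrt T},\quad \lambda=4\sqrt n\,\kappa,\quad \alpha=A\Lambda^3T^{-\bar\beta},\quad \gamma=\frac{\alpha}{12\sqrt n}.$$
We take $T_0$ to be a sufficiently large power of two. In particular, $\lambda\le1$, $2/T\le\alpha\le1$, and $1\le\bar\varrho^j/3\le\varrho^j_t\le\bar\varrho^j$ throughout each epoch.

*1) Sending a bit.* A *segment* is a pair $(c,v)$ with $v\ne0$ and $c\pm v\in\Theta$. The *standard segment* is $(0,be_1)$. To send $u\in[-1,1]$, Learner $j$ uses a *slot* of $3N$ consecutive times, where
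$$N=2\left\lceil\Lambda(\bar\varrho^j)^2/\|v\|^2\right\rceil .$$
Index the $N$ owned times of the slot by $p$, and write $y_p,\zeta_p,\varrho_p$ accordingly. At the $p$-th owned time, the learner sets its model to $c+(-1)^puv$. The *decoded bit* is
$$\operatorname{sgn}\sum_{p=1}^N(-1)^p\langle v,y_p\rangle ,\tag{2}$$
with ties resolved as $+1$. The sender and its neighbors all compute this bit, and doing so does not require $c$.

After each transmission, the sender computes the Lipschitz constant $H_p$, on $[-1,1]$, of
$$\mathcal L_p(w)=-\sum_{k=1}^p\frac{\|y_k-c-(-1)^kwv\|_1}{\varrho_k}.\tag{3}$$
Once $H_p>100\Lambda$, it *stops* and uses the model $c$ at the remaining owned times of the slot. Given the messages, this test does not depend on $u$.

To *publish* a bit, the originator sends $u$ and adopts the decoded bit. The other learners then take one slot each, in breadth-first order along a spanning tree rooted at the originator. Each sends the bit it decoded from its parent.

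*2) Publishing a number.* To publish $g\in[-1,1]$, start with the interval $[-1,1]$ and bisect it $\lceil\log_2(1/\gamma)\rceil$ times. At midpoint $x$, the owner of $g$ publishes a bit using
$$u=\max\{-1,\min\{1,(g-x)/\gamma\}\}.\tag{4}$$
The upper half is kept if the bit is $+1$, and the lower half otherwise. The estimate of $g$ is the final midpoint.

*3) Minimizing.* A *run* on $G=F_s+\langle w,\cdot\rangle$, where $s\ge T$ and $\|w\|\le1$, starts with $\Theta_1=\Theta$ and makes $K=\lceil3n\ln(4/\alpha)\rceil$ queries. Query $x_k$ is the centroid of $\Theta_k$. Each Learner $j$ publishes $f^j_s(x_k)$ and the coordinates of the average subgradient of its first $s$ losses at $x_k$.

These numbers give estimates $\tilde G_k$ and $\tilde g_k$ of the value and a subgradient of $G$. Set
$$\Theta_{k+1}=\{\theta\in\Theta_k:\langle\tilde g_k,\theta-x_k\rangle\le0\}.$$
The output is the first query with the smallest $\tilde G_k$.

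---

**Algorithm 1: Epoch $T$**

1. Read fresh independent uniform offsets $U,U'\in\{0,\dots,T-1\}$ from the seed.
2. **Stage I (find the valley).** Starting at time $T+U$, with all learners using the standard segment, perform $2n$ runs on $F_T\mp\lambda[\cdot]_q$, $q\in[n]$. Call the outputs $a^\pm_q$.
3. Let $r=\max_q\|a^+_q-a^-_q\|$, first attained by the pair $a^\pm$. The *valley segment* is $\big(\frac{a^++a^-}2,\frac{a^+-a^-}2\big)$.
4. Let $\tau$ be the largest power of two not exceeding $\min\{T/2,\ T^{3/2-\bar\beta}/r\}$, with $1/0=\infty$.
5. **Stage II (track).** At every $s\in[3T,8T-\tau]$ with $s\equiv U'\pmod\tau$, start a run on $F_s$. Learner $j$ uses the valley segment if $r\ge\Lambda^3T^{-\beta_j/2}$, and the standard segment otherwise.
6. For $t\in[4T,8T)$, the *resting model* is the output of the run started in $(t-2\tau,t-\tau]$.

---

A learner holds its resting model whenever no slot prescribes its model. Before time $4T_0$, the resting model is $0$. Each learner executes the algorithm from its own decoded bits, so the rule is defined even after a decoding error. Epochs do not use one another's results.

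### B. Algorithm complexity discussion

Local computation is not counted here, but transmission time is. A run publishes $\mathcal O(\ln^2T)=\mathcal O(\Lambda)$ bits. Hence Learner $j$'s slots in one run have total length
$$\mathcal O\big(\Lambda^2T^{2\varsigma^j}/\|v\|^2\big).\tag{5}$$
Let $d_j$ be this length in Stage II, divided by $\tau$.

**Lemma 1.** Uniformly in $r\in[0,1]$,
$$d_j=\begin{cases}\mathcal O(\Lambda^5T^{-\beta_j})&\text{on the standard segment},\\ \mathcal O(\Lambda^2T^{-\beta_j/2}/r)=\mathcal O(1/\Lambda)&\text{on the valley segment}.\end{cases}$$
For large $T_0$, Stage I ends before time $3T$ and each Stage II run takes at most $\tau$ steps.

*Proof.* The definition of $\tau$ and the two inequalities in (1) give
$$T^{2\varsigma^j}/\tau=\mathcal O\big(T^{2\varsigma^j-1}+rT^{2\varsigma^j+\bar\beta-3/2}\big)=\mathcal O\big(T^{-\beta_j}+rT^{-\beta_j/2}\big).$$
Combine this with (5), using $\|v\|=b$ if $r<\Lambda^3T^{-\beta_j/2}$ and $\|v\|=r/2$ otherwise. The stated bounds follow, so $\sum_jd_j\to0$. By (5), Stage I has length $o(T)$. ∎

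## IV. Tracking Accuracy Analysis

### A. Strongly convex objective functions

Under strong convexity the minimizer moves little, and no valley is needed. The *simplified algorithm* omits Stage I, uses only the standard segment, and sets $\tau=T/2$ and $\beta_i=1-2\varsigma^i$. Its runs fit in their periods by (5).

**Theorem 1.** Under Assumptions 1 and 2, if $F$ is $\mu$-strongly convex, the simplified algorithm satisfies
$$\mathbb E[R_t(\theta^i_t)]+\mathbb E\|\theta^i_t-\theta^*_t\|^2=\mathcal O\big(t^{-(1-2\varsigma^i)}\ln^6t\big)\qquad\text{for all }i\in[m],$$
with a constant that also depends on $\mu$.

*Proof.* See Appendix B.

### B. General convex objective functions

**Theorem 2.** Under Assumptions 1 and 2, for every $\beta\in\mathcal B$, Algorithm 1 satisfies
$$\mathbb E[R_t(\theta^i_t)]=\mathcal O\big(t^{-\beta_i}\ln^{10}t\big)\qquad\text{for all }i\in[m].$$

*Proof.* See Appendix C.

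**Remark 1.** The seed serves only to spread the cost of signaling over time. With $U=U'=0$, counting slot times in Step 2 of the proof gives dynamic regret $\sum_{k\le t}\mathbb E[R_k(\theta^i_k)]=\mathcal O(t^{1-\beta_i}\ln^{10}t)$.

### C. Limits on all update rules

The next result holds on every graph and assumes no privacy requirement.

**Theorem 3.** Let $\beta$ be achievable and let $i\ne j$.

(i) We have $\min\{\beta_j,2\beta_i\}\le1-2\varsigma^j$.

(ii) We have $2\beta_i+\min\{\beta_j,1-2\varsigma^j\}\le3-4\varsigma^j$, even if the regret bounds are required only for losses with $1$-Lipschitz gradients.

(iii) If the bounds are required only for $l(\theta,\xi)=\frac12\|\theta-\xi\|^2$ with $\xi\in\Theta$, we still have $\min\{\beta_i,\beta_j\}\le1-2\varsigma^j$.

*Proof.* See Appendix D.

**Corollary 1.**

(i) A positive vector whose largest entry is at most twice its second largest is achievable if and only if it lies in $\mathcal B$.

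(ii) The best exponent common to all learners is $1-2\bar\varsigma$, both for general convex and for strongly convex objectives.

(iii) The exponents $\beta_i=\min\{1-2\varsigma^i,\,1-\bar\varsigma\}$ are achievable. If a learner with $\varsigma^j=\bar\varsigma$ has exponent at least $1-2\bar\varsigma$, no other learner's exponent can exceed $1-\bar\varsigma$.

*Proof.* In (i), every $j$ has some $i\ne j$ with $2\beta_i\ge\beta_j$. Theorem 3(i) then gives the first inequality in (1), and Theorem 3(ii) gives the second. Sufficiency is Theorem 2. The vectors in (ii) and (iii) lie in $\mathcal B$. The corresponding limits follow from Theorem 3(iii) and Theorem 3(ii), respectively. ∎

**Remark 2.** Take two learners with $(\varsigma^1,\varsigma^2)=(0.4,0.1)$. The general convex guarantee of [1] has exponent below $1/30$ for both. Here $(0.2,0.6)$ and $(0.1,0.65)$ are achievable, and Theorem 3 shows that both are Pareto optimal. The noisier learner must give up two units of exponent for each unit its partner gains.

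## V. Extension: Almost-Sure Convergence Rates

Algorithm 1 occasionally holds a poor model in order to signal. For nonsmooth losses, such excursions are unavoidable at the optimal common expected rate.

To avoid large excursions, consider the following *low-amplitude algorithm*, which needs no seed. For each $T=2^\nu\ge T_0$, perform one run on $F_T$, starting at time $T$, with $\alpha=AT^{-1/2}$. During $[T,2T)$, Learner $j$ rests at its output $z^j$ from the previous run, initially $0$. It sends on the segment
$$\big((1-h_j)z^j,\ h_jbe_1\big),\qquad h_j=\Lambda^2\bar\varrho^j/\sqrt T.$$
For large $T$ we have $h_j\le1$, so this is a valid segment. By (5), the run takes $\mathcal O(T/\Lambda^2)$ steps.

**Theorem 4.** Let Assumptions 1 and 2 hold.

(i) The low-amplitude algorithm almost surely satisfies, for every $i$,
$$\limsup_{t\to\infty}\ t^{1/2-\varsigma^i}(\ln t)^{-4}R_t(\theta^i_t)<\infty.$$

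(ii) For every update rule and every $i\ne j$, there is a problem on which, almost surely,
$$\limsup_{t\to\infty}\ t^{1/2-\varsigma^j}\big(R_t(\theta^i_t)+R_t(\theta^j_t)\big)>0.$$

*Proof.* See Appendix E.

The best common almost-sure exponent is thus $\frac12-\bar\varsigma$.

## VI. Local Differential-Privacy Analysis

Summing the sensitivities of individual messages, as in [1], would charge a slot at least of order $\Lambda\bar\varrho^j|u-u'|/\|v\|$. The stopping rule removes the polynomially large factor $\bar\varrho^j/\|v\|$.

**Lemma 2.** For a fixed segment and any $u,u'\in[-1,1]$, the log-densities of the messages at the owned times of a slot differ by at most $(100\Lambda+\sqrt n)|u-u'|$. The same holds for any initial part of the slot.

*Proof.* Fix the messages. Let $p$ be the first index with $H_p>100\Lambda$, or the last index considered if there is none. This index is the same for $u$ and $u'$, and the later factors of the two densities coincide. The log-density ratio is therefore $\mathcal L_p(u)-\mathcal L_p(u')$. Finally, with $H_0=0$,
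$$H_p\le H_{p-1}+\|v\|_1/\varrho_p\le100\Lambda+\sqrt n.\qquad∎$$

**Theorem 5.** There is a constant $C$ such that, for every $\epsilon>0$ and $A\ge\max\{1,C/\epsilon\}$, the following rules are $\epsilon$-LDP over the infinite horizon:

- Algorithm 1, provided $\bar\beta\le3/4$;
- the simplified algorithm;
- the low-amplitude algorithm.

*Proof.* Fix a learner, the seed, and its sent and received messages up to a finite time. These determine its schedules, segments, queries, relayed bits and resting models. Its data enter the density of its messages only through the values (4).

Changing one record changes each number $g$ by at most $2/T$, and hence each $u$ by at most $2/(T\gamma)$. A run has $\mathcal O(\Lambda)$ slots. By Lemma 2, it contributes $\mathcal O(\Lambda^2/(T\alpha))$ to the log-density ratio, with a constant independent of $A$.

Whatever messages arrive, the computed $r$ is at most $1$. An epoch of Algorithm 1 therefore has $\mathcal O(1+T^{\bar\beta-1/2})$ runs and contributes
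$$\mathcal O\left(\frac{T^{\bar\beta-1}+T^{2\bar\beta-3/2}}{A\Lambda}\right)=\mathcal O\left(\frac1{A\nu^2}\right),$$
where we used $\bar\beta\le3/4$. The other two algorithms have $\mathcal O(1)$ runs per epoch and also contribute $\mathcal O(1/(A\nu^2))$.

Summing over $\nu$ bounds the log-density ratio of every finite transcript by $C/A$. The privacy inequality extends to the infinite transcript by the monotone class theorem. ∎

In particular, for general convex losses the optimal common exponent $1-2\bar\varsigma$ is attained with any prescribed budget whenever $\bar\varsigma\ge1/8$. This covers the noise schedules used in the algorithm comparisons of [1].

## VII. Conclusion

When the model is the only message, growing noise imposes two constraints. A learner pays regret for the information it sends, and the others pay for the delay in receiving it. These constraints give the region $\mathcal B$, and signaling along the valley of the objective attains it.

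Two cases are not settled here. We do not determine the whole achievable set when one exponent exceeds twice every other. For general convex losses, we prove privacy only for exponents up to $3/4$. The results are asymptotic, and we have not optimized constants or local computation.

## Appendix

### A. Technical Lemmas

A run *succeeds* if every slot with $|u|=1$ is decoded as $u$. Stage I succeeds if all its runs do.

**Lemma 3.** Suppose the learners agree on the schedule of a run and on the vectors $v$, and every slot has length at most $T$. Conditionally on the past, the run fails with negligible probability.

*Proof.* Consider one slot with $|u|=1$, first with stopping disabled. Its parameters satisfy
$$N\|v\|^2/(\bar\varrho^j)^2\ge2\Lambda,\qquad\sum_{p=1}^N\|v\|^2/\varrho_p^2\le36\Lambda.$$

Since $N$ is even, the sum in (2) equals $Nu\|v\|^2+\sum_p(-1)^p\langle v,\zeta_p\rangle$. For $\zeta\sim\mathrm{Lap}(\varrho)$ and $|x|\varrho\le\frac12$, we have $\mathbb Ee^{x\zeta}\le e^{2x^2\varrho^2}$. The Chernoff bound with parameter $1/(4(\bar\varrho^j)^2)$ thus bounds the probability of a wrong sign by $e^{-\Lambda/4}$.

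The function $\mathcal L_p$ is concave, so almost surely $H_p=\max_{w=\pm1}|\mathcal L'_p(w)|$, where
$$\mathcal L'_p(w)=\sum_{k\le p}\sum_{q\in[n]}\frac{(-1)^k[v]_q}{\varrho_k}\operatorname{sgn}\big([\zeta_k]_q+(-1)^k(u-w)[v]_q\big).$$
The terms are independent and bounded by $|[v]_q|/\varrho_k$. Since $|\mathbb E\operatorname{sgn}(\zeta+x)|\le|x|/\varrho$, the mean of the sum has absolute value at most $72\Lambda$. Hoeffding's inequality gives $\mathbb P(|\mathcal L'_p(w)|>100\Lambda)\le2e^{-10\Lambda}$.

Enabling stopping therefore changes the slot with probability at most $4Ne^{-10\Lambda}$. A union bound over the $\mathcal O(\Lambda)$ slots finishes the proof. ∎

**Lemma 4.** In a successful run, all learners obtain the same output $z$, and $G(z)\le\min_\Theta G+\alpha$.

*Proof.* The originator and its children decode the same bit, and all relays are correct, so the learners agree. In a bisection, bit $+1$ implies $g>x-\gamma$, and bit $-1$ implies $g<x+\gamma$. Hence $g$ stays within $\gamma$ of the current interval, and its final estimate has error at most $2\gamma$. The value and subgradient estimates have errors at most $2\gamma$ and $2\gamma\sqrt n$.

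Let $\theta^\circ$ minimize $G$, and put $\Theta'=(1-\frac\alpha4)\theta^\circ+\frac\alpha4\Theta$. Since $G$ is $2$-Lipschitz, $G\le G(\theta^\circ)+\alpha/2$ on $\Theta'$.

By Grünbaum's theorem [15], a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Since $(1-1/e)^K<(\alpha/4)^n$, either some $\tilde g_k$ is zero or some point of $\Theta'$ is removed. In both cases, $\langle\tilde g_k,\theta'-x_k\rangle\ge0$ for some $k$ and some $\theta'\in\Theta'$.

Convexity then gives $G(x_k)\le G(\theta')+2\gamma\sqrt n$. Selecting by estimated values loses at most $4\gamma$ more. The total error is at most $\alpha/2+6\gamma\sqrt n=\alpha$. ∎

Let $\mathcal E_T$ be the event that, for all $t\in[T,8T]$ and $\theta,\theta'\in\Theta$,
$$|(F_t-F)(\theta)-(F_t-F)(\theta')|\le\kappa\|\theta-\theta'\|+1/T.\tag{6}$$

**Lemma 5.** The event $\mathcal E_T$ fails with negligible probability.

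*Proof.* Take a $1/(6T)$-net of $\Theta$ with $\mathcal O(T^n)$ points. For a fixed $t$ and two distinct net points, Hoeffding's inequality gives (6), without the term $1/T$, except with probability $2e^{-\Lambda^2/2}$. Take a union bound. Passing to arbitrary points adds at most $(4+2\kappa)/(6T)\le1/T$. ∎

The next two lemmas connect the cost of signaling to the cost of delay. Define the deterministic quantity
$$\omega^*=\max_{\theta\in\Theta}\big\{2\kappa\|\theta-\theta^*\|-F(\theta)+F(\theta^*)\big\}\ge0.$$

**Lemma 6.** Suppose that $\mathcal E_T$ holds and Stage I succeeds. Put $\omega=\lambda r+2\alpha$. Then $R_t\le4\omega$ on the line segment $[a^-,a^+]$ for all $t\in[T,8T]$, and $\omega^*\le3\omega$.

*Proof.* Apply Lemma 4 to compare $a^+_q$ with $\theta$ and $a^-_q$ with $\theta'$. Adding the two inequalities gives
$$R_T(a^+_q)+R_T(a^-_q)+\lambda[\theta-\theta']_q\le R_T(\theta)+R_T(\theta')+\omega.\tag{7}$$
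Taking $\theta=\theta'=\theta^*_T$ and using convexity shows that $R_T\le\omega$ on $[a^-,a^+]$.

Next set one of the two points in (7) equal to $\theta^*_T$, and maximize over $q$ and over the order of the points. Since $\lambda=4\sqrt n\kappa$,
$$4\kappa\|\theta-\theta^*_T\|\le R_T(\theta)+\omega.\tag{8}$$
Let $G$ be $F$ or any $F_t$ with $t\in[T,8T]$. By (6), (8) and $2/T\le\omega/2$,
$$|G(\theta)-G(\theta^*_T)-R_T(\theta)|\le2\kappa\|\theta-\theta_T^*\|+\frac2T\le\frac{R_T(\theta)}2+\omega.\tag{9}$$
It follows that $\min G\ge G(\theta^*_T)-\omega$ and $G(\theta)-\min G\le\frac32R_T(\theta)+2\omega$. This proves the first claim.

With $G=F$, inequalities (8) and (9) also give
$$F(\theta)-F(\theta^*)\ge F(\theta)-F(\theta_T^*)\ge2\kappa\|\theta-\theta^*_T\|-\tfrac32\omega.$$
Add this inequality to its instance at $\theta=\theta^*$ and use the triangle inequality. The result is $F(\theta)-F(\theta^*)\ge2\kappa\|\theta-\theta^*\|-3\omega$. ∎

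**Lemma 7.** Fix $T\le s\le t\le8T$. Let $z\in\Theta$ be a function of the data up to time $s$ and of randomness independent of all data. If $R_s(z)\le\alpha$ always holds, then
$$\mathbb E[R_t(z)]\le4\alpha+\frac{t-s}T\,\omega^*.$$

*Proof.* On $\mathcal E_T$, we have $F(z)-F(\theta^*)\le\alpha+\kappa\|z-\theta^*\|+1/T$. The definition of $\omega^*$ then gives $\kappa\|z-\theta^*\|\le\omega^*+\alpha+1/T$. Applying (6) again,
$$(F-F_s)(z)-(F-F_s)(\theta^*)\le\omega^*+2\alpha.$$
The left side is always at most $2$, and $\mathbb E(F-F_s)(\theta^*)=0$. By Lemma 5, $\mathbb E(F-F_s)(z)\le\omega^*+3\alpha$. Independence of the later samples gives
$$\mathbb EF_t(z)=\mathbb EF_s(z)+\frac{t-s}t\,\mathbb E(F-F_s)(z).$$
Finally, $F_t$ is the average of the empirical objectives over all $s$-element subsets of $[t]$. Hence $\mathbb E\min F_t\ge\mathbb E\min F_s$, as observed in [14]. Subtracting proves the claim. ∎

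### B. Proof of Theorem 1

Let $t\in[4T,8T)$. Strong convexity gives $\omega^*\le2\kappa^2/\mu=\mathcal O(\alpha)$.

Condition on the seed, so that the resting model comes from a run with a fixed starting time $s$. Let $z$ be its output if the run succeeds, and $\theta^*_s$ otherwise. Lemmas 3, 4 and 7 show that the resting model has expected regret $\mathcal O(\alpha)$.

By (5) and the uniform offset, time $t$ falls in a slot of Learner $i$ with probability $\mathcal O(\Lambda^2T^{2\varsigma^i-1})$. Since $R_t\le1$, the regret bound follows.

On $\mathcal E_T$, every $\theta\in\Theta$ satisfies
$$\tfrac\mu2\|\theta-\theta^*\|^2\le R_t(\theta)+\kappa\|\theta-\theta^*\|+1/T.$$
Thus $\|\theta-\theta^*\|^2=\mathcal O(R_t(\theta)+\kappa^2)$. Applying this to $\theta^i_t$ and $\theta^*_t$, together with Lemma 5, proves the tracking bound. ∎

### C. Proof of Theorem 2

Fix $i$ and $t\ge4T_0$. We bound the regret of the resting model and the regret from sending separately.

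*1) Resting.* Let $t\in[4T,8T)$ and condition on the seed. Call a power of two $\tau'\in[1,T/2]$ *admissible* if $\tau'\omega^*\le4\alpha T$. This property is deterministic. If $\mathcal E_T$ holds and Stage I succeeds, Lemma 6 gives
$$\frac{\tau\omega^*}T\le\frac{3\tau(\lambda r+2\alpha)}T\le3\lambda T^{1/2-\bar\beta}+3\alpha\le4\alpha,$$
so the computed period is admissible.

For admissible $\tau'$, let $s\in(t-2\tau',t-\tau']$ satisfy $s\equiv U'\pmod{\tau'}$. If Stage I succeeds with period $\tau'$ and the run started at $s$ succeeds, let $z_{\tau'}$ be the output of that run. Otherwise let $z_{\tau'}=\theta^*_s$.

A successful Stage I gives all learners the same schedule. Hence $z_{\tau'}$ depends only on the noise and the data up to time $s$. Lemmas 4 and 7 give $\mathbb E[R_t(z_{\tau'})]\le12\alpha$.

Outside an event of negligible probability, the resting model equals one of these at most $\log_2T$ points. Since $R_t\ge0$, its expected regret is $\mathcal O(\alpha\ln T)=\mathcal O(t^{-\bar\beta}\ln^7t)$.

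*2) Sending.* Now let $T$ denote the epoch that owns $t$, so that $t\in[T,8T)$. By (5) and the uniformity of $U$, time $t$ lies in a Stage I slot of Learner $i$ with probability
$$\mathcal O(\Lambda^2T^{2\varsigma^i-1})=\mathcal O(\Lambda^2T^{-\beta_i}).$$

For Stage II, condition on the data and on the outcome of Stage I. Both are independent of $U'$. At negligible cost, assume that $\mathcal E_T$ holds and Stage I succeeds. Since $\tau$ divides $T$, the offset is uniform modulo $\tau$. Thus $t$ lies in a slot of Learner $i$ with conditional probability at most $d_i$.

On the standard segment, Lemma 1 bounds the contribution by $d_i=\mathcal O(\Lambda^5T^{-\beta_i})$. On the valley segment, Lemmas 1 and 6 bound it by
$$4d_i(\lambda r+2\alpha)=\mathcal O\big(\Lambda^3T^{-(1+\beta_i)/2}+\alpha\big)=\mathcal O(\Lambda^3T^{-\beta_i}),$$
where we used $\beta_i<1$. Adding the contributions proves the theorem. ∎

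### D. Proof of Theorem 3

In every instance below, only Learner $j$ has unknown data. Denote its entire stream by $\mathcal D$. Let $\mathcal H_t$ be generated by the seed, all noise of the other learners, and $y^j_1,\dots,y^j_{t-1}$. Every $\theta^i_t$ with $i\ne j$ is $\mathcal H_t$-measurable. We allow Learner $j$ to know $\mathcal H_t$ as well.

**Lemma 8.** For any function $S$ of $\mathcal D$ and any $\mathcal H_k$-measurable vectors $c_k$, the conditional mutual information satisfies
$$I(\mathcal D;\,y^j_s,\dots,y^j_{t-1}\mid\mathcal H_s,S)\le\sum_{k=s}^{t-1}\frac{\mathbb E\|\theta^j_k-c_k\|^2}{2(\varrho^j_k)^2}.$$

*Proof.* Apply the chain rule. Its $k$-th term is at most the expected Kullback–Leibler divergence between the Laplace laws centered at $\theta^j_k$ and at $c_k$. For one coordinate shifted by $\varrho^j_kx$, this divergence is $e^{-|x|}+|x|-1\le x^2/2$. ∎

Put $\delta_t=t^{\varsigma^j-1/2}$.

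**Lemma 9.** Suppose that every record of Learner $j$ equals $xe_1$, where $x$ is uniform on $[0,b]$. Suppose also that $\mathbb E\|\theta^j_t-c_t\|^2=o(\delta_t^2)$ for some $\mathcal H_t$-measurable $c_t$. Then all $\mathcal H_t$-measurable estimates $\hat x_t$ satisfy $\mathbb P(|\hat x_t-x|\le\delta_t)\to0$.

*Proof.* The ratio $\delta_t^2/(\varrho^j_t)^2$ is proportional to $1/t$. Lemma 8, with $c_k=0$ for finitely many initial $k$, gives $I(x;\mathcal H_t)=o(\ln t)$. If $x$ were independent of $\mathcal H_t$, the event in question would have probability at most $2\delta_t/b$. Data processing applied to its indicator gives
$$\mathbb P(|\hat x_t-x|\le\delta_t)\,\ln\frac b{2\delta_t}\le I(x;\mathcal H_t)+\ln2.$$
The logarithm on the left grows like $(\frac12-\varsigma^j)\ln t$. ∎

*Proof of (iii).* Give Learner $j$ the records $xe_1$ and all others the records $0$. Then $R_t(\theta)=\frac12\|\theta-xe_1/m\|^2$. Suppose that both $\beta_i$ and $\beta_j$ exceed $1-2\varsigma^j$. Both models then have mean-square error $o(\delta_t^2)$, also after averaging over $x$. Taking $c_t=\theta^i_t$ and $\hat x_t=m[\theta^i_t]_1$ contradicts Lemma 9.

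*Proof of (i).* Give Learner $j$ the loss $\|\theta-xe_1\|$ and all others zero loss, so that $R_t(\theta)=\|\theta-xe_1\|/m$. Suppose that both $\beta_j$ and $2\beta_i$ exceed $1-2\varsigma^j$. Put $V_t=\|\theta^i_t-xe_1\|/\delta_t$. Since $\Theta$ has diameter at most $1$,
$$\mathbb E\|\theta^j_t-xe_1\|^2=o(\delta_t^2),\qquad(\ln t)\,\mathbb EV_t\to0.\tag{10}$$

Let $\bar y_t$ be the average of $y^j_k$ over $t/2\le k<t$, and put $W_t=\|\bar y_t-xe_1\|/\delta_t$. The vector $\bar y_t-xe_1$ is an average of model errors plus an average of noises. The first has second moment $o(\delta_t^2)$ by (10), and the second has fourth moment $\mathcal O(\delta_t^4)$. Hence the variables $W_t^2$ are uniformly integrable.

Let $c_t$ be the projection of $\theta^i_t$ onto the ball of radius $\delta_t\ln t$ about $\bar y_t$. If $W_t\le\ln t$, this ball contains $xe_1$, so $\|c_t-xe_1\|\le\delta_t\min\{V_t,2\ln t\}$. Otherwise $\|c_t-xe_1\|\le2\delta_tW_t$. Consequently,
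$$\delta_t^{-2}\,\mathbb E\|c_t-xe_1\|^2\le2(\ln t)\,\mathbb EV_t+4\,\mathbb E\big[W_t^2\mathbf 1\{W_t>\ln t\}\big]\to0.$$
With (10), this verifies the hypothesis of Lemma 9. But $\hat x_t=[\theta^i_t]_1$ is within $\delta_t$ of $x$ with probability tending to one, a contradiction.

*Proof of (ii).* Fix $0<\eta<\min\{\beta_j,1-2\varsigma^j\}$ and a large even $T$. Set
$$r=T^{-\eta/2}\le b,\qquad\mu=\frac{\ln T}{r\sqrt T}\le1.$$
Give all other learners zero loss. Give Learner $j$ uniform signs $\xi_k$ and the loss
$$l(\theta,\xi)=\frac13\left(\frac\mu2\|\theta\|^2+\frac12(\|\theta\|-r)_+^2-\xi[\theta]_1\right).$$
This loss satisfies Assumption 1 and has a $1$-Lipschitz gradient.

Let $\bar\xi_t$ be the mean of the first $t$ signs. By Hoeffding's inequality, $|\bar\xi_t|\le\mu r$ for all $t\in[T/2,T]$, except with negligible probability. On that event,
$$6mR_t(\theta)=\mu\|\theta-\bar\xi_te_1/\mu\|^2+(\|\theta\|-r)_+^2.\tag{11}$$
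We have $\|\theta\|^2\le2r^2+2(\|\theta\|-r)_+^2$ and $\eta<\beta_j$. Learner $j$'s regret bound therefore forces $\mathbb E\|\theta^j_t\|^2\le3r^2$ on $[T/2,T]$ for large $T$.

Let $\tau=\lfloor(\varrho^j_{T/2})^2/(6r^2)\rfloor$, which has order $T^{2\varsigma^j+\eta}=o(T)$. Put
$$S=(\xi_1,\dots,\xi_{T-\tau}),\qquad Z=\sum_{k=T-\tau+1}^T\xi_k.$$
The sum $Z$ is independent of $(\mathcal H_{T-\tau+1},S)$. Lemma 8 with $c_k=0$ thus gives $I(Z;\mathcal H_T,S)\le1/4$.

We use the transportation lemma [16]: if $\mathbb E_Pe^{xZ}\le e^{\tau x^2/2}$ for all real $x$, then $(\mathbb E_QZ)^2\le2\tau\,\mathrm{KL}(Q\|P)$ for every law $Q$. Applied to the conditional law of $Z$, it gives
$$\mathbb E\big[\mathbb E(Z\mid\mathcal H_T,S)^2\big]\le\tau/2.$$
Since $\mathbb EZ^2=\tau$, every estimate of $Z$ from $(\mathcal H_T,S)$ has mean-square error at least $\tau/2$. It follows that
$$\mathbb E\big([\theta^i_T]_1-\bar\xi_T/\mu\big)^2\ge\frac\tau{2\mu^2T^2}.$$
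The squared quantity is bounded by a polynomial in $T$, so the exceptional event contributes negligibly. By (11), for some constant $c>0$ and all large even $T$,
$$\mathbb E[R_T(\theta^i_T)]\ge\frac{\tau}{24m\mu T^2}\ge\frac{c\,T^{2\varsigma^j+\eta/2-3/2}}{\ln T}.$$
The bound in Definition 1 is uniform over problems, so $2\beta_i+\eta\le3-4\varsigma^j$. Letting $\eta$ increase to its upper limit proves (ii). ∎

### E. Proof of Theorem 4

(i) The schedules and the vectors $v$ are deterministic, and decoding does not use the centers. Lemma 3 therefore applies to every run, whatever happened earlier. By Lemma 5 and the Borel–Cantelli lemma, almost surely all but finitely many runs succeed and all but finitely many events $\mathcal E_T$ hold.

From then on, for $t\in[T,2T)$, the resting model minimizes $F_{T/2}$ to within $\mathcal O(T^{-1/2})$. By (6) for epoch $T/2$, its regret at time $t$ is $\mathcal O(\Lambda/\sqrt T)$. The model $\theta^i_t$ is within $h_i=\mathcal O(\Lambda^2T^{\varsigma^i-1/2})$ of the resting model, and $F_t$ is $1$-Lipschitz. This proves (i).

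(ii) Use the instance from the proof of Theorem 3(i), with $x$ uniform on $[0,b]$. Suppose that both regrets are $o(\delta_t)$ with positive probability. By Egorov's theorem, there are a deterministic sequence $\eta_t\to0$ and an event $E$ of positive probability on which both models are within $\eta_t\delta_t$ of $xe_1$ for all $t$.

Modify Learner $j$'s rule so that it uses $\theta^i_t$ whenever its prescribed model is farther than $2\eta_t\delta_t$ from $\theta^i_t$. This is allowed in the setting of Appendix D. By induction on $t$, the original and modified trajectories coincide on $E$.

The modified rule satisfies the hypothesis of Lemma 9 with $c_t=\theta^i_t$. Yet $\mathbb P(|[\theta^i_t]_1-x|\le\delta_t)\ge\mathbb P(E)>0$ for all large $t$, a contradiction. By Fubini's theorem, the conclusion of (ii) holds for almost every fixed $x$. ∎
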